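\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Robust Stability of Moving Horizon Estimation with a Smoothed Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving horizon estimation (MHE) summarizes the measurements that have left its window by a prior estimate. The stability theory for detectable nonlinear systems takes this prior from the end of an old window (filtering), although later windows provide newer estimates of the same state (smoothing). This work determines when a smoothed prior can be used for a system that is exponentially incrementally input/output-to-state stable with decay rate $b$. First, we show that under detectability alone the decisive quantity is the age $L$ of the solution that supplies the prior, whatever the horizon $T$. For unit overshoot, MHE with a small prior weight is robustly globally exponentially stable (RGES) at every horizon if $2b^{L}<1$, and it can diverge at every horizon if $2b^{L}>1$. Second, if the system is also Lipschitz and stabilizable through its process disturbance, we prove that least-squares MHE is RGES even with $L=1$, for all long horizons and all prior weights above a constant multiple of $b^{2T}$. No observability is needed, and the error bound is independent of $T$ if the weight decays at a slower exponential rate. Two examples show that the order $b^{2T}$ is exact, and that the second result fails when max terms are added to the cost.
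\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) fits a trajectory of a system to the measurements taken from time $t-T$ to time $t$. Older measurements enter only through a prior estimate $\bar{x}_{t-T}$ of the first state in the window. By time $t$ this state has been estimated $T$ times, so the designer has to choose which estimate to use. The oldest one, computed at time $t-T$, is the \emph{filtering prior}. The newest one, computed at time $t-1$, is the \emph{smoothing prior}. The latter is based on more data and is obtained simply by shifting the previous solution.

Robust stability of MHE is usually studied under incremental input/output-to-state stability (i-IOSS), a notion of nonlinear detectability \cite{sontag}. Hu \cite{hu2017} derived robust global asymptotic stability (RGAS) of MHE from that of full information estimation (FIE). The cost functions designed there contain max terms and a prior weight that decays with the horizon, but not faster than the system forgets its initial state. The prior is assumed to be at least as accurate as the filtering prior \cite[Assumption V.1]{hu2017}. Hu remarks that smoothing might produce a better prior and leaves this open, and the remark reappears in \cite{hu2021}. Other work removed the max terms \cite{muller}, used discounting to obtain horizon-independent gains \cite{knufer,schiller,alessandri2025}, and treated undiscounted costs under a stabilizability condition \cite{allan}. These results all use the filtering prior, for which the error at the end of one window is the prior error of a later one.

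The smoothing prior is understood mainly for observable systems. Stability was proved in \cite{alessandri2003,alessandri2008} under observability and, in general, an upper bound on the prior weight. Reference \cite{sui} admits an unobservable part, given a decomposition into an observable and a contracting subsystem. For linear systems, \cite{rao} combines smoothing with a correction for the measurements that are used twice. Reference \cite{turnpike} introduces a further prior and studies its accuracy under a turnpike assumption. Finally, \cite{deniz} states RGAS under i-IOSS for a smoothing prior with an adaptive weight. Its contraction step, (29)--(30) in the arXiv version, bounds the error at the end of a window by the prior error. Iterating that step requires a comparison of smoothed and filtered errors, which is the point at issue. We show that the corresponding statement for fixed weights is false, and we make no claim about the adaptive weight.

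This paper asks how recent the prior may be, and which cost functions tolerate the most recent one. We take the prior from the solution computed $L$ steps earlier, and consider exponentially i-IOSS systems with overshoot $c$ and rate $b$. There are three contributions. First, MHE with a small prior weight is robustly globally exponentially stable (RGES) for every $T\ge L$ if $2cb^{L}<1$, and this threshold is sharp for $c=1$. In particular, a long horizon does not make the smoothing prior safe. Second, and mainly, least-squares MHE is RGES for every $L$ if the system is also Lipschitz and stabilizable, the horizon is long, and the prior weight is at least of order $b^{2T}$. This extends the kind of guarantee that \cite{allan} gives for the filtering prior to all smoothed priors, without the observability and the upper bound on the weight used in \cite{alessandri2003,alessandri2008}. Third, the hypotheses on the weight and on the form of the cost cannot be dropped. The sensitivity condition of \cite{hu2017}, which was observed there to be unnecessary, turns out to be necessary and sufficient once the smoothing prior is used and the max terms are removed.

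Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:mhe} defines the estimators. Section \ref{sec:det} finds the threshold on $L$ under detectability. Section \ref{sec:stab} proves the main result. Section \ref{sec:ex} gives two examples that delimit it. Sections \ref{sec:disc} and \ref{sec:concl} contain a discussion and the conclusion.

\section{Notation and Preliminaries}\label{sec:prelim}

We follow the notation of \cite{hu2017}. The set of integers from $i$ to $j$ is $\I_{i:j}$, and $\I_{\ge0}$ is the set of nonnegative integers. The Euclidean norm is $|\cdot|$, and $(a)_{+}=\max\{a,0\}$. A sequence $(x_{i},\dots,x_{j})$ is written $\bs{x}_{i:j}$, or $\bs{x}$ if the range is clear. Its norm is $\|\bs{x}_{i:j}\|=\max_{\tau\in\I_{i:j}}|x_{\tau}|$, which is zero for an empty range.

Consider the system
\begin{equation}
x_{t+1}=f_{t}(x_{t},w_{t}),\quad y_{t}=h_{t}(x_{t})+v_{t},\label{eq:sys}
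\end{equation}
with state $x_{t}\in\R^{n_{x}}$, process disturbance $w_{t}\in\R^{n_{w}}$, and measurement and noise $y_{t},v_{t}\in\R^{n_{y}}$. The maps $f_{t}$ and $h_{t}$ are known and continuous. Their dependence on $t$ accounts for known inputs. A \emph{trajectory on} $\I_{s:t}$ is a pair $(\bs{\chi}_{s:t},\bs{\omega}_{s:t-1})$ that obeys the state equation. The true disturbances are measured by
\[
d_{j}=|w_{j}|^{2}+|v_{j}|^{2},\qquad D_{s:t}=\sum_{j=s}^{t}d_{j}.
\]

\begin{defn}\label{def:ioss}
(exp-i-IOSS) System \eqref{eq:sys} is exp-i-IOSS with parameters $c\ge1$, $b\in(0,1)$ and $\gamma>0$ if any two trajectories $(\bs{\chi},\bs{\omega})$ and $(\bs{x},\bs{w})$ on any interval $\I_{s:t}$ satisfy
\begin{multline}
|\chi_{t}-x_{t}|\le cb^{t-s}|\chi_{s}-x_{s}|+\gamma\|\bs{\omega}-\bs{w}\|\\
+\gamma\max_{j\in\I_{s:t}}|h_{j}(\chi_{j})-h_{j}(x_{j})|.\label{eq:ioss}
\end{multline}
\end{defn}

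This is the exp-i-IOSS property of \cite{hu2017} with linear comparison functions. The next lemma is a version, with inputs, of the classical fact that uniform summability gives exponential decay \cite{datko}.

\begin{lem}\label{lem:datko}
(Summability implies decay) Let $A\ge2$ and $\theta=1-1/A$. Suppose that nonnegative numbers $z_{j},\delta_{j}$ satisfy $\sum_{j=i}^{n}z_{j}\le A(z_{i}+\sum_{j=i}^{n}\delta_{j})$ for all $i\in\I_{0:n}$. Then, for all $i\in\I_{0:n}$,
\[
z_{n}\le A\theta^{n-i}z_{i}+2A\sum_{j=i}^{n}\theta^{n-j}\delta_{j}.
\]
\end{lem}
\begin{IEEEproof}
Let $U_{i}=\sum_{j=i}^{n}(z_{j}-A\delta_{j})$. Since $U_{i}\le Az_{i}$, we have $U_{i+1}=U_{i}-z_{i}+A\delta_{i}\le\theta U_{i}+A\delta_{i}$ for $i<n$. Iterate up to $U_{n}=z_{n}-A\delta_{n}$, and use $U_{i}\le Az_{i}$ and $\theta\ge1/2$.
\end{IEEEproof}

\section{MHE with a Smoothed Prior}\label{sec:mhe}

Fix a horizon $T\ge1$. At time $t$, let $k=\min\{t,T\}$ and $s=t-k$, and solve
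\begin{equation}
\begin{aligned}
\text{MHE: }\min\ & \mu_{k}|\chi_{s}-\bar{x}_{s}|^{2}+\Phi_{k}(\bs{\omega}_{s:t-1},\bs{\nu}_{s:t})\\
\text{s.t. } & \chi_{j+1}=f_{j}(\chi_{j},\omega_{j}),\ j\in\I_{s:t-1},\\
& y_{j}=h_{j}(\chi_{j})+\nu_{j},\ j\in\I_{s:t},
\end{aligned}\label{eq:mhe}
\end{equation}
where $\mu_{0},\dots,\mu_{T}>0$ are the prior weights. For $t\le T$ this is FIE. A minimizer is denoted by $(\hat{x}_{j|t},\hat{w}_{j|t},\hat{v}_{j|t})$, with the convention $\hat{w}_{t|t}=0$, and the estimate of $x_{t}$ is $\hat{x}_{t|t}$.

The initial prior $\bar{x}_{0}$ is given. For a \emph{lag} $L\in\I_{1:T}$, the later priors are
\begin{equation}
\bar{x}_{s}=\hat{x}_{s|s+T-L},\quad s\ge1.\label{eq:prior}
\end{equation}
Thus $L=T$ gives the filtering prior and $L=1$ the smoothing prior. The window that starts at $s$ and ends at $s+T$ supplies $\bar{x}_{s+L}$. We write $\bar{e}_{s}=\bar{x}_{s}-x_{s}$ and $e_{j|t}=\hat{x}_{j|t}-x_{j}$. The following assumption holds throughout.

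\begin{assumption}\label{as:cost}
The sub-cost has the form
\[
\Phi_{k}=N_{k}^{w}(|\omega_{s}|,\dots,|\omega_{t-1}|)^{2}+N_{k}^{v}(|\nu_{s}|,\dots,|\nu_{t}|)^{2},
\]
where $N_{k}^{w}$ and $N_{k}^{v}$ are norms that are nondecreasing in each nonnegative argument, and for some $a_{k}\ge1$,
\begin{equation}
\|\bs{\omega}\|^{2}+\|\bs{\nu}\|^{2}\le\Phi_{k}(\bs{\omega},\bs{\nu})\le a_{k}(\|\bs{\omega}\|^{2}+\|\bs{\nu}\|^{2}).\label{eq:costbounds}
\end{equation}
\end{assumption}

The lower bound is a normalization of the cost. The cost is continuous and coercive in $(\chi_{s},\bs{\omega})$, so minimizers exist. All statements below hold for every choice of minimizers. The assumption covers exponentially discounted costs, the \emph{least-squares cost}
\begin{equation}
\Phi_{k}=\sum_{j=s}^{t-1}|\omega_{j}|^{2}+\sum_{j=s}^{t}|\nu_{j}|^{2},\label{eq:ls}
\end{equation}
and, for $\lambda\in[0,1)$, the \emph{mixed cost}
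\begin{multline}
\Phi_{k}=\|\bs{\omega}\|^{2}+\|\bs{\nu}\|^{2}\\
+\frac{\lambda}{1-\lambda}\Big(\frac{1}{k}\sum_{j=s}^{t-1}|\omega_{j}|^{2}+\frac{1}{k+1}\sum_{j=s}^{t}|\nu_{j}|^{2}\Big),\label{eq:mixed}
\end{multline}
for which $a_{k}=1/(1-\lambda)$. Terms in $\bs{\omega}$ are absent if $k=0$. Up to scaling, \eqref{eq:mixed} with $\mu_{k}=c_{2}b_{2}^{k}$ is the design of \cite{hu2017}, whose sensitivity condition \cite[Lemma 5]{hu2017} reads $b^{2}\le b_{2}<1$ here.

\begin{defn}
(RGES) MHE is RGES if there are $M>0$ and $\sigma\in(0,1)$ such that
\begin{equation}
|e_{t|t}|^{2}\le M\sigma^{t}|\bar{e}_{0}|^{2}+M\sum_{j=0}^{t}\sigma^{t-j}d_{j}\label{eq:rges}
\end{equation}
for all $x_{0}$, $\bar{x}_{0}$, all disturbances and all $t\ge0$.
\end{defn}

Since $w_{t}$ does not affect $e_{t|t}$, it may be set to zero in \eqref{eq:rges}. RGES implies RGAS in the sense of \cite{hu2017}, and convergence under vanishing disturbances. The negative results use the following notion.

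\begin{defn}
(Failure at rate $r$) Let $f_{t}(0,0)=0$, $h_{t}(0)=0$ and $r\ge1$. MHE fails at rate $r$ if, for $x_{0}=0$, zero disturbances and some $\bar{x}_{0}$, it gives $\limsup_{t\to\infty}r^{-t}|e_{t|t}|>0$.
\end{defn}

Failure at rate 1 already excludes RGAS. Failure at a rate $r>1$ means exponential divergence while the true state is at rest.

\section{Robust Stability under Detectability}\label{sec:det}

We first reduce the stability of MHE to a property of its priors. In this section, $C$ denotes constants that may depend on the system and on all design parameters, including $T$.

\begin{lem}\label{lem:link}
(Stability link from the priors to MHE) Let the system be exp-i-IOSS.

a) In a window $\I_{s:t}$ with $t-s=k$, for all $j\in\I_{s:t}$,
\begin{equation}
|e_{j|t}|\le\big(2cb^{j-s}+\gamma\sqrt{2\mu_{k}}\big)|\bar{e}_{s}|+C\sqrt{D_{s:t}}.\label{eq:window}
\end{equation}

b) MHE is RGES if there is $\rho\in(0,1)$ such that
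\begin{equation}
|\bar{e}_{s'}|^{2}\le C\rho^{s'-s}|\bar{e}_{s}|^{2}+C\sum_{j=s}^{s'+T}\rho^{s'-j}d_{j}\label{eq:priordecay}
\end{equation}
for all $s\ge0$ and $s'\in s+L\I_{\ge0}$.
\end{lem}
\begin{IEEEproof}
a) The true trajectory is feasible, so the optimal cost is at most $\mu_{k}|\bar{e}_{s}|^{2}+a_{k}D_{s:t}$. Hence
\begin{align*}
|e_{s|t}| & \le2|\bar{e}_{s}|+\sqrt{a_{k}D_{s:t}/\mu_{k}},\\
\|\hat{\bs{w}}\|+\|\hat{\bs{v}}\| & \le\sqrt{2\mu_{k}}\,|\bar{e}_{s}|+\sqrt{2a_{k}D_{s:t}}.
\end{align*}
Apply \eqref{eq:ioss} on $\I_{s:j}$, noting that $h_{i}(\hat{x}_{i|t})-h_{i}(x_{i})=v_{i}-\hat{v}_{i|t}$.

b) For $t\le T$, inequality \eqref{eq:rges} follows from a). Each prior $\bar{x}_{s}$ with $s<L$ is either $\bar{x}_{0}$ or comes from a window starting at 0, so a) gives $|\bar{e}_{s}|^{2}\le C(|\bar{e}_{0}|^{2}+D_{0:T})$. For $t>T$, insert this into \eqref{eq:priordecay} with $s'=t-T$ and $s=s'\bmod L$, and apply a) with $j=t$. This gives \eqref{eq:rges} with $\sigma=\rho$.
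\end{IEEEproof}

The contraction argument of \cite[Lemma 6]{hu2017} can now be run with steps of length $L$.

\begin{thm}\label{thm:lag}
(RGES with a lagged prior) Let the system be exp-i-IOSS and $T\ge L$. MHE is RGES if
\begin{equation}
\varrho:=2cb^{L}+\gamma\sqrt{2\mu_{T}}<1.\label{eq:lagcond}
\end{equation}
\end{thm}
\begin{IEEEproof}
Take $t=s+T$ and $j=s+L$ in \eqref{eq:window}. Since $(\varrho u+u')^{2}\le\varrho u^{2}+u'^{2}/(1-\varrho)$, we obtain $|\bar{e}_{s+L}|^{2}\le\varrho|\bar{e}_{s}|^{2}+CD_{s:s+T}$. Iteration gives \eqref{eq:priordecay} with $\rho=\varrho^{1/L}$.
\end{IEEEproof}

The prior may therefore be smoothed with all but a fixed number of the measurements in the window. One might expect a longer horizon to allow a shorter lag, since the prior then rests on more data. The next theorem shows that it does not.

\begin{thm}\label{thm:sharp}
(Sharpness of the lag condition) Let $b\in(0,1)$ and $L\ge1$ satisfy $2b^{L}>1$. Let $\bar{\mu}>0$, and let $r\ge1$ satisfy $\beta:=(b/r)^{L}>1/2$. There is a globally Lipschitz system in $\R^{2}$, time-invariant if $r=1$, with the following properties. It is exp-i-IOSS with parameters $(1,b,1/(1-b))$, and MHE with lag $L$ fails at rate $r$ for every $T\ge L$, every cost satisfying Assumption \ref{as:cost} and every $\mu_{T}\le\bar{\mu}$.
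\end{thm}
\begin{IEEEproof}
(a) \emph{The system.} Choose $q>3/(2\beta-1)$ and $\Lambda=\max\{r(r/b)^{q},\sqrt{q\bar{\mu}}\}$. Let $\psi(\xi)=\min\{|\xi|,|\xi|^{-q}\}$, with $\psi(0)=0$. For $x=(\xi,\pi)\in\R^{2}$, define
\begin{equation}
\begin{aligned}
h_{t}(x) & =\max\{r^{t}\psi(r^{-t}\xi),\,\Lambda|\pi|\},\\
f_{t}(x,w) & =(b\xi+w,\,h_{t}(x)).
\end{aligned}\label{eq:planar}
\end{equation}
These maps are Lipschitz uniformly in $t$. Inequality \eqref{eq:ioss} follows by iterating
\begin{multline*}
|f_{t}(x,w)-f_{t}(x',w')|\\
\le b|x-x'|+|w-w'|+|h_{t}(x)-h_{t}(x')|.
\end{multline*}
Moreover, $r\psi(b\xi/r)\le r(r/b)^{q}\psi(\xi)\le\Lambda\psi(\xi)$. Hence
\begin{equation}
h_{t+1}(f_{t}(x,w))\ge\Lambda h_{t}(x),\text{ with equality if }w=0.\label{eq:growth}
\end{equation}

(b) \emph{Reduction of the MHE problem.} Let all measurements be zero, and consider a window $\I_{s:s+T}$. By \eqref{eq:growth} and Assumption \ref{as:cost}, $\bs{\omega}=0$ is the unique best choice for each $\chi_{s}$. Write $\chi_{s}=r^{s}(\xi,\pi)$ and $\bar{x}_{s}=r^{s}(\bar{\xi},\bar{\pi})$. The remaining cost is $\mu_{T}r^{2s}F(\xi,\pi)$, where
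\[
F=(\xi-\bar{\xi})^{2}+(\pi-\bar{\pi})^{2}+\kappa^{2}\max\{\psi(\xi),\Lambda|\pi|\}^{2}
\]
and $\kappa^{2}=N_{T}^{v}(1,\Lambda,\dots,\Lambda^{T})^{2}/\mu_{T}$. By \eqref{eq:costbounds}, $\kappa^{2}\ge\Lambda^{2T}/\bar{\mu}$, so
\begin{equation}
\kappa^{2}\ge q\Lambda^{2(L-1)}.\label{eq:kappa}
\end{equation}
With $B=(\Lambda/r)^{L}>1$, this gives $\kappa^{2}\ge q$ and $\kappa\Lambda\ge B$. Define
\[
\alpha=1-\frac{B-1}{\kappa^{2}\Lambda^{2}},\quad\xi_{*}=\Big(\frac{q\alpha\kappa^{2}}{1-\beta}\Big)^{\frac{1}{2q+2}},\quad\pi_{*}=\frac{\xi_{*}^{-q}}{\Lambda}.
\]
Then $\alpha\in[3/4,1]$ and $\xi_{*}>1$.

(c) \emph{A false solution that reproduces itself.} Let $(\bar{\xi},\bar{\pi})=(\beta\xi_{*},B\pi_{*})$. We claim that $(\xi_{*},\pi_{*})$ is the unique minimizer of $F$. On the half-plane $\xi\ge1$, $F$ is bounded below by
\[
(\xi-\bar{\xi})^{2}+(\pi-\bar{\pi})^{2}+\kappa^{2}\big(\alpha\xi^{-2q}+(1-\alpha)\Lambda^{2}\pi^{2}\big).
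\]
This function is strictly convex. At $(\xi_{*},\pi_{*})$ it equals $F$, and its gradient vanishes by the definitions of $\xi_{*}$ and $\alpha$. So the claim holds on this half-plane. Next,
\[
(\pi_{*}-\bar{\pi})^{2}\le\kappa^{2}\xi_{*}^{-2q}=\frac{1-\beta}{q\alpha}\xi_{*}^{2}\le\frac{\xi_{*}^{2}}{q},
\]
and the choice of $q$ yields
\[
F(\xi_{*},\pi_{*})\le\Big((1-\beta)^{2}+\frac{2}{q}\Big)\xi_{*}^{2}<\Big(\beta^{2}-\frac{1}{q}\Big)\xi_{*}^{2}.
\]
If $\xi\le0$, then $F\ge\beta^{2}\xi_{*}^{2}$. If $0\le\xi\le1$, then
\[
F\ge(\xi-\beta\xi_{*})^{2}+\kappa^{2}\xi^{2}\ge\frac{\kappa^{2}\beta^{2}\xi_{*}^{2}}{1+\kappa^{2}}\ge\Big(\beta^{2}-\frac{1}{q}\Big)\xi_{*}^{2}.
\]
This proves the claim. By \eqref{eq:growth}, the optimal trajectory is $\hat{x}_{s+j|s+T}=r^{s}(b^{j}\xi_{*},\Lambda^{j}\pi_{*})$. In particular, $\bar{x}_{s+L}=r^{s+L}(\beta\xi_{*},B\pi_{*})$. Starting from $\bar{x}_{0}=(\beta\xi_{*},B\pi_{*})$, induction gives $|e_{s+T|s+T}|\ge r^{s}b^{T}\xi_{*}$ for all $s\in L\I_{\ge0}$.
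\end{IEEEproof}

For example, take $b=0.9$, $r=1$, $q=4$ and $\Lambda=2$ in \eqref{eq:planar}, and let $\mu_{T}=10^{-3}$. MHE with lag 13 is RGES at every horizon $T\ge13$, whereas MHE with the smoothing prior is RGAS at no horizon.

\begin{rem}\label{rem:schiller}
The case $L=T$ also concerns the filtering prior. Given a quadratic i-IOSS Lyapunov function with decay factor $\eta$ and supply weights $Q,R$, the discounted MHE of \cite{schiller} is RGES if $4\eta^{T}<1$ \cite[Remark 3]{schiller}. The constant 4 cannot be lowered. Indeed, let $4\eta^{T}>1$, $b=\sqrt{\eta}$ and $L=T$. System \eqref{eq:planar} with $w$ removed has the Lyapunov function $|x-x'|^{2}$, with factor $\eta$ and any $R\ge1$. The cost of \cite{schiller} gives weight $2\eta^{T}$ to the prior and weight $R$ to its last residual, at time $t-1$. It thus reduces to $F$ with $\kappa^{2}\ge R\Lambda^{2(T-1)}/2$. For $R=2q$, inequality \eqref{eq:kappa} holds and the rest of the proof applies.
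\end{rem}

\section{Robust Stability under Stabilizability}\label{sec:stab}

In \eqref{eq:planar}, a wrong trajectory cannot be repaired inside the window, because the process disturbance has no means of reducing the second state. The next assumption rules this out. Its second part is a quadratic form of the incremental stabilizability used in \cite{allan}.

\begin{assumption}\label{as:stab}
There is $c_{0}>0$ such that: a) $f_{t}(\cdot,w)$ and $h_{t}$ are Lipschitz with constant $c_{0}$ for all $t$ and $w$; and b) for every trajectory $(\bs{x},\bs{w})$ on any $\I_{s:t}$ and every $\chi_{s}$, some trajectory $(\bs{\chi},\bs{\omega})$ starting at $\chi_{s}$ satisfies
\[
\sum_{j=s}^{t-1}|\omega_{j}-w_{j}|^{2}+\sum_{j=s}^{t}|h_{j}(\chi_{j})-h_{j}(x_{j})|^{2}\le c_{0}|\chi_{s}-x_{s}|^{2}.
\]
\end{assumption}

For additive disturbances, $f_{t}(x,w)=F_{t}(x)+w$, part b) follows from a) with a larger $c_{0}$. It suffices to take $\omega_{s}=w_{s}+F_{s}(x_{s})-F_{s}(\chi_{s})$ and $\omega_{j}=w_{j}$ afterwards.

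When $(\bs{x},\bs{w})$ is the true trajectory, we call $(\bs{\chi},\bs{\omega})$ a \emph{recovery} from $\chi_{s}$. Its residuals are $\nu_{j}=v_{j}+h_{j}(x_{j})-h_{j}(\chi_{j})$, so
\begin{equation}
\sum_{j=s}^{t-1}|\omega_{j}|^{2}+\sum_{j=s}^{t}|\nu_{j}|^{2}\le2c_{0}|\chi_{s}-x_{s}|^{2}+2D_{s:t}.\label{eq:recovery}
\end{equation}

In this section the cost is \eqref{eq:ls}. Unless stated otherwise, constants depend \emph{only} on $(c,b,\gamma,c_{0})$, and not on the horizon, the lag or the weights. Let
\[
\ell_{j|t}=|\hat{w}_{j|t}|^{2}+|\hat{v}_{j|t}|^{2},\qquad m_{k}=\min\{\mu_{k},1\}.
\]
The next lemma compares the error at the end of a window with the scale $m_{k}|\bar{e}_{s}|^{2}$ of the optimal cost, which may be exponentially small in $k$.

\begin{lem}\label{lem:terminal}
(Error at the end of a window) Let the system be exp-i-IOSS and satisfy Assumption \ref{as:stab}. There are $C>0$ and $\theta\in(0,1)$ such that the following holds in every window $\I_{s:t}$ and for every prior. With $k=t-s$ and $E=m_{k}|\bar{e}_{s}|^{2}+D_{s:t}$, the optimal cost $V$ satisfies $V\le CE$, and
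\begin{equation}
|e_{t|t}|^{2}\le C\varepsilon_{k}E+C\sum_{j=s}^{t}\theta^{t-j}d_{j},\label{eq:terminal}
\end{equation}
where
\begin{equation}
\varepsilon_{k}:=\min_{K\in\I_{0:k}}\theta^{K}\big(1+b^{2(k-K)}/m_{k}\big).\label{eq:eps}
\end{equation}
\end{lem}
\begin{IEEEproof}
If $\mu_{k}\le1$, the true trajectory costs at most $E$. If $\mu_{k}>1$, a recovery from $\bar{x}_{s}$ costs at most $CE$ by \eqref{eq:recovery}. So $V\le CE$, and consequently $m_{k}|e_{s|t}|^{2}\le2m_{k}|\bar{e}_{s}|^{2}+2V\le CE$. By \eqref{eq:ioss}, for all $i\in\I_{s:t}$,
\begin{align}
|e_{i|t}|^{2} & \le C\big(b^{2(i-s)}|e_{s|t}|^{2}+V+D_{s:t}\big)\nonumber \\
& \le C\big(1+b^{2(i-s)}/m_{k}\big)E.\label{eq:interior}
\end{align}

Replacing the optimal trajectory on $\I_{i:t}$ by a recovery from $\hat{x}_{i|t}$ cannot lower the cost. Hence $\sum_{j=i}^{t}\ell_{j|t}\le2c_{0}|e_{i|t}|^{2}+2D_{i:t}$. Lemma \ref{lem:jumps} in the Appendix, applied without jumps, then gives
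\begin{align*}
\sum_{j=i}^{t}|e_{j|t}|^{2} & \le C\Big(|e_{i|t}|^{2}+\sum_{j=i}^{t}(\ell_{j|t}+d_{j})\Big)\\
& \le A\big(|e_{i|t}|^{2}+D_{i:t}\big)
\end{align*}
for a constant $A\ge2$ and all $i\in\I_{s:t}$. By Lemma \ref{lem:datko}, with $\theta=1-1/A$,
\[
|e_{t|t}|^{2}\le A\theta^{t-i}|e_{i|t}|^{2}+2A\sum_{j=i}^{t}\theta^{t-j}d_{j}.
\]
Insert \eqref{eq:interior} with $i=t-K$ and minimize over $K$.
\end{IEEEproof}

We can now prove the main result. Its proof makes no comparison between smoothed and filtered errors. It regards the sequence of priors as the closed loop of a predictive controller that tracks the measurements, and adapts the value-function argument for predictive control without terminal conditions \cite{grimm,grune}. The controller here can also make the state jump at the start of each window, at a price $\mu_{T}$ that may be very small.

\begin{thm}\label{thm:main}
(RGES with the smoothing prior) Let the system be exp-i-IOSS and satisfy Assumption \ref{as:stab}, and let the cost be \eqref{eq:ls}.

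a) There is $T_{0}$, depending only on $(c,b,\gamma,c_{0})$, such that MHE is RGES for every lag $L\in\I_{1:T}$ whenever
\begin{equation}
T\ge T_{0}\quad\text{and}\quad\mu_{T}\ge b^{2(T-T_{0})}.\label{eq:maincond}
\end{equation}

b) Let $L=1$, $c_{2}>0$ and $b_{2}\in(b^{2},1]$. There are $T_{1}$, $M$ and $\sigma\in(0,1)$, depending only on $(c,b,\gamma,c_{0},c_{2},b_{2})$, such that \eqref{eq:rges} holds for all $T\ge T_{1}$ and all weights with $\mu_{k}\ge c_{2}b_{2}^{k}$, $k\in\I_{0:T}$.
\end{thm}
\begin{IEEEproof}
Write $m=m_{T}$, $\varepsilon=\varepsilon_{T}$ and $\Gamma=1+(T+1)\varepsilon$. For the window $\I_{\tau:\tau+T}$, let $V_{\tau}$ be the optimal cost, and define
\[
z_{\tau}=m|\bar{e}_{\tau}|^{2},\quad G_{\tau}=|\hat{x}_{\tau|\tau+T}-\bar{x}_{\tau}|^{2}+\sum_{j=\tau}^{\tau+L-1}\ell_{j|\tau+T}.
\]

\emph{Step 1: Decrease of the optimal cost.} Let $t=\tau+T$. For the window starting at $\tau+L$, consider the candidate that follows the old optimal trajectory on $\I_{\tau+L:t}$ and continues with a recovery from $\hat{x}_{t|t}$ on $\I_{t:t+L}$. By \eqref{eq:prior} its prior cost is zero. Therefore
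\[
V_{\tau+L}\le\sum_{j=\tau+L}^{t-1}\ell_{j|t}+2c_{0}|e_{t|t}|^{2}+2D_{t:t+L}.
\]
Since $V_{\tau}\ge mG_{\tau}+\sum_{j=\tau+L}^{t-1}\ell_{j|t}$, it follows that
\begin{equation}
mG_{\tau}\le V_{\tau}-V_{\tau+L}+2c_{0}|e_{t|t}|^{2}+2D_{t:t+L}.\label{eq:decrease}
\end{equation}

Fix $s\ge0$ and $s'\in s+L\I_{\ge0}$, and let $S=\{s,s+L,\dots,s'\}$. Sum \eqref{eq:decrease} over $\tau\in S\setminus\{s'\}$ and add $mG_{s'}\le V_{s'}$. Then bound $V_{s}$ and the errors $e_{t|t}$ by Lemma \ref{lem:terminal}. Each index $j$ lies in at most $T+1$ windows and in at most two of the intervals $\I_{t:t+L}$, and its weights $\theta^{t-j}$ sum to at most $1/(1-\theta)$. We obtain
\begin{equation}
m\sum_{\tau\in S}G_{\tau}\le C\Big(z_{s}+\varepsilon\sum_{\tau\in S}z_{\tau}+\Gamma D_{s:s'+T}\Big).\label{eq:sumG}
\end{equation}

\emph{Step 2: Detectability along the priors.} Join the first $L$ steps of the successive solutions, as follows. For $\tau\in S$, set $\zeta_{\tau}=\bar{x}_{\tau}$ and $p_{\tau}=\hat{x}_{\tau|\tau+T}-\bar{x}_{\tau}$. For $\tau<j<\tau+L$, set $\zeta_{j}=\hat{x}_{j|\tau+T}$ and $p_{j}=0$. For $\tau\le j<\tau+L$, set $\omega_{j}=\hat{w}_{j|\tau+T}$. By \eqref{eq:prior},
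\[
\zeta_{j+1}=f_{j}(\zeta_{j}+p_{j},\omega_{j}),\quad j\in\I_{s:s'-1}.
\]
Also, $h_{j}(\zeta_{j}+p_{j})-h_{j}(x_{j})=v_{j}-\hat{v}_{j|\tau+T}$ for $\tau\le j<\tau+L$. Lemma \ref{lem:jumps} on $\I_{s:s'}$ therefore gives
\[
\sum_{\tau\in S}|\bar{e}_{\tau}|^{2}\le C\Big(|\bar{e}_{s}|^{2}+\sum_{\tau\in S}G_{\tau}+D_{s:s'}\Big).
\]
Multiply by $m\le1$ and use \eqref{eq:sumG}. For a constant $C_{1}\ge1$,
\[
\sum_{\tau\in S}z_{\tau}\le C_{1}\Big(z_{s}+\varepsilon\sum_{\tau\in S}z_{\tau}+\Gamma D_{s:s'+T}\Big).
\]

\emph{Step 3: Decay of the prior errors.} Suppose that
\begin{equation}
\varepsilon\le1/(2C_{1}).\label{eq:small}
\end{equation}
Then $\sum_{\tau\in S}z_{\tau}\le2C_{1}(z_{s}+\Gamma D_{s:s'+T})$. The same holds when any element of $S$ is taken as the starting time. Apply Lemma \ref{lem:datko} along $S$, with $\delta_{\tau}=\Gamma D_{\tau:\tau+L-1}$ for $\tau<s'$ and $\delta_{s'}=\Gamma D_{s':s'+T}$. With $\rho=(1-1/(2C_{1}))^{1/L}$, this yields
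\begin{equation}
z_{s'}\le C\rho^{s'-s}z_{s}+C\Gamma\sum_{j=s}^{s'+T}\rho^{(s'-j)_{+}}d_{j}.\label{eq:zdecay}
\end{equation}

\emph{Proof of a).} Choose an integer $T_{0}\ge1$ with $2\theta^{T_{0}}\le1/(2C_{1})$. Under \eqref{eq:maincond} we have $m\ge b^{2(T-T_{0})}$, so the choice $K=T_{0}$ in \eqref{eq:eps} proves \eqref{eq:small}. Dividing \eqref{eq:zdecay} by $m$ gives \eqref{eq:priordecay}, where the constant is allowed to depend on $T$ and $\mu_{T}$. Lemma \ref{lem:link} completes the proof.

\emph{Proof of b).} Constants may now depend on $c_{2}$ and $b_{2}$ as well. Write $b_{2}=b^{2(1-\alpha)}$ with $\alpha\in(0,1]$. Since $m_{k}\ge\min\{c_{2},1\}b_{2}^{k}$, the choice $K=\lfloor\alpha k\rfloor$ gives $\varepsilon_{k}\le C\theta^{\alpha k}$ for all $k\le T$. Hence $\Gamma\le C$, and \eqref{eq:small} holds for all $T$ above some $T_{1}$. Let $\sigma=\max\{\rho,\theta^{\alpha}\}$. For $t\le T$, inequality \eqref{eq:terminal} directly implies \eqref{eq:rges}. For $t>T$ and $s'=t-T$, it gives
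\[
|e_{t|t}|^{2}\le C\sigma^{T}z_{s'}+C\sum_{j=s'}^{t}\sigma^{t-j}d_{j}.
\]
Insert \eqref{eq:zdecay} with $s=0$, and use $z_{0}\le|\bar{e}_{0}|^{2}$ and $T+(s'-j)_{+}\ge t-j$.
\end{IEEEproof}

\begin{rem}
There is no upper bound on the prior weight. A constant weight $\mu$ requires a horizon of order $1+(\ln(1/\mu))_{+}$, and part b) applies to it with $b_{2}=1$. Fixed positive definite weighting matrices are covered by linear changes of the variables $x$, $w$ and $y$, which alter $c$, $\gamma$ and $c_{0}$ but not $b$.
\end{rem}

\section{Analytical Examples}\label{sec:ex}

Theorem \ref{thm:sharp} shows that Theorem \ref{thm:main} is false without stabilizability. This section shows that the hypotheses on the weight and on the cost are needed too. Both examples have the scalar form
\begin{equation}
x_{t+1}=bx_{t}+w_{t},\quad y_{t}=\operatorname{dist}(x_{t},Z_{t})+v_{t},\label{eq:scalar}
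\end{equation}
where each $Z_{t}\subset\R$ is closed and contains 0. For any such sets, the system is exp-i-IOSS with parameters $(1,b,1/(1-b))$ and satisfies Assumption \ref{as:stab} with $c_{0}=2$. In both proofs the true state, the disturbances and the measurements are zero.

\subsection{A prior weight that is too small}

\begin{thm}\label{thm:weight}
(Necessity of the weight condition) Let $b$, $L$, $r$ and $\beta$ be as in Theorem \ref{thm:sharp}, and let $\Delta=\min\{1-\beta,2\beta-1\}/6$. Consider \eqref{eq:scalar} with $Z_{t}=\{0\}\cup[r^{t},\infty)$. MHE with lag $L$ fails at rate $r$ for every $T\ge L$, every cost satisfying Assumption \ref{as:cost} and every
\[
\mu_{T}\le(1-b)^{2}\Delta^{2}b^{2T}.
\]
\end{thm}
\begin{IEEEproof}
For a window $\I_{s:t}$ with $t=s+T$, let $\bar{z}=b^{T}r^{-t}\bar{x}_{s}$ and $z=b^{T}r^{-t}\hat{x}_{s|t}$. Choose $\bar{x}_{0}$ so that $\bar{z}=\beta$ for $s=0$. We show by induction that $|\bar{z}-\beta|\le2\Delta$ for all $s\in L\I_{\ge0}$. This bound implies $\bar{z}<1$ and $2\bar{z}-1\ge2\Delta$.

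The undisturbed trajectory that ends at $r^{t}$ has zero residuals. Its cost is
\[
\mu_{T}b^{-2T}r^{2t}(1-\bar{z})^{2}\le\big((1-b)\Delta r^{t}/2\big)^{2}.
\]
By optimality, $|z-\bar{z}|\le1-\bar{z}$, so $z\in[2\Delta,1]$. Optimality also bounds every $|\hat{w}_{j|t}|$ and $|\hat{v}_{j|t}|$ by $(1-b)\Delta r^{t}/2$. Hence
\begin{equation}
|\hat{x}_{j|t}-b^{j-s}\hat{x}_{s|t}|\le\Delta r^{t}/2,\quad j\in\I_{s:t}.\label{eq:free}
\end{equation}
Taking $j=t$ gives $\operatorname{dist}(zr^{t},Z_{t})\le\Delta r^{t}$, that is, $\min\{z,1-z\}\le\Delta$. As $z\ge2\Delta$, we conclude that $z\ge1-\Delta$, and so $\hat{x}_{t|t}\ge r^{t}/2$. Taking $j=s+L$ in \eqref{eq:free} shows that the next value of $\bar{z}$ is within $\Delta/2$ of $\beta z$. It is thus within $2\Delta$ of $\beta$, which completes the induction.
\end{IEEEproof}

If the max terms are removed from the cost of \cite{hu2017} and both sums are averaged over $k+1$, the result is a multiple of the least-squares cost with $\mu_{k}=c_{2}(k+1)b_{2}^{k}$. For this design we obtain an exact criterion.

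\begin{cor}\label{cor:exact}
(Exact sensitivity condition) Let $b\in(1/2,1)$, $b_{2}\in(0,1)$ and $c_{2}>0$. Use the cost \eqref{eq:ls} with $\mu_{k}=c_{2}(k+1)b_{2}^{k}$. Consider the systems that are exp-i-IOSS with rate $b$ and satisfy Assumption \ref{as:stab}.

a) With the filtering prior, MHE is RGES on each of them for all sufficiently large $T$.

b) With the smoothing prior, the same statement holds if and only if $b_{2}\ge b^{2}$.
\end{cor}
\begin{IEEEproof}
Since $\mu_{T}\to0$, part a) follows from Theorem \ref{thm:lag} with $L=T$. The ratio $\mu_{T}/b^{2T}$ tends to infinity if $b_{2}\ge b^{2}$, and to zero otherwise. Part b) follows from Theorems \ref{thm:main} and \ref{thm:weight}, respectively.
\end{IEEEproof}

\subsection{A cost with max terms}

Under the least-squares cost, holding a wrong trajectory in place becomes more expensive the longer it lasts. Under the mixed cost \eqref{eq:mixed} this expense is bounded, which the next example exploits.

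\begin{thm}\label{thm:max}
(Failure with max terms) Let $a\ge1$ and $b=1-10^{-4}/\sqrt{a}$. For every $T\ge1$ and $\mu_{T}\le10^{-5}$, there are finite sets $Z_{t}$ such that MHE with the smoothing prior fails at rate $3/2$ on \eqref{eq:scalar}, for every cost satisfying Assumption \ref{as:cost} with $a_{T}\le a$.
\end{thm}
\begin{IEEEproof}
Let $r=3/2$ and $\delta=10^{-2}$. Put $\phi_{0}=\delta/\sqrt{\mu_{T}}>3.1$ and $\phi_{i}=\max\{b^{i}\phi_{0},1\}$. Then $\phi_{1}=b\phi_{0}$ and $0\le\phi_{i+1}-b\phi_{i}\le1-b$. For each integer $n$, define the \emph{decoy} $\xi_{j}^{(n)}=r^{n}\phi_{j-n}$, $j\ge n$. It obeys the state equation with disturbances of size at most $(1-b)r^{n}$. Since $\xi_{j}^{(n+1)}\ge r\xi_{j}^{(n)}$, decoy $n$ stays at distance at least $r^{n}/3$ from 0 and from every other decoy. Let
\[
Z_{j}=\{0\}\cup\{\xi_{j}^{(n)}:\,j-T\le n\le j\}.
\]
Take $\bar{x}_{0}=\xi_{0}^{(-1)}$. We show by induction that
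\begin{equation}
|\bar{x}_{s}-\xi_{s}^{(s-1)}|\le\delta r^{s}.\label{eq:decoy}
\end{equation}

Assume \eqref{eq:decoy}, and let $t=s+T$ and $P=\xi_{s}^{(s)}=r^{s}\phi_{0}$. Then $0.66P\le\bar{x}_{s}\le0.67P$. Decoy $s$ has zero residuals on $\I_{s:t}$, so the optimal cost is at most
\[
\mu_{T}(0.34P)^{2}+a(1-b)^{2}r^{2s}\le(0.35\delta r^{s})^{2}=\mu_{T}(0.35P)^{2}.
\]
Hence $\hat{x}_{s|t}\ge0.31P$, and every $|\hat{w}_{j|t}|$ and $\operatorname{dist}(\hat{x}_{j|t},Z_{j})$ is at most $\delta r^{s}<0.004P$. A point of $Z_{s}$ nearest to $\hat{x}_{s|t}$ therefore exceeds $0.3P>r^{-3}P$. It must be $\xi_{s}^{(n)}$ for some $n\in\I_{s-2:s}$.

The optimal trajectory cannot leave this decoy. Indeed, let $j<t$ and $|\hat{x}_{j|t}-\xi_{j}^{(n)}|\le\delta r^{s}$. The state equation gives $|\hat{x}_{j+1|t}-\xi_{j+1}^{(n)}|\le3\delta r^{s}$. A point of $Z_{j+1}$ nearest to $\hat{x}_{j+1|t}$ is then within $4\delta r^{s}<r^{n}/3$ of $\xi_{j+1}^{(n)}$, and so equals it. Thus $\xi_{j+1}^{(n)}\in Z_{j+1}$ and $|\hat{x}_{j+1|t}-\xi_{j+1}^{(n)}|\le\delta r^{s}$.

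It follows that $\xi_{t}^{(n)}\in Z_{t}$, which forces $n=s$. The bound at time $s+1$ proves \eqref{eq:decoy} for the next window, and the bound at time $t$ gives $\hat{x}_{t|t}\ge(1-\delta)r^{t-T}$.
\end{IEEEproof}

For the cost \eqref{eq:mixed} with $\mu_{T}=c_{2}b_{2}^{T}$, the theorem applies with $a=1/(1-\lambda)$ for every $b_{2}<1$ and all large $T$. The sets $Z_{t}$ depend on $T$, but $(c,b,\gamma,c_{0})$ do not. So no horizon determined by these constants guarantees stability, even when $b_{2}\ge b^{2}$.

\section{Discussion}\label{sec:disc}

A smoothed prior can be much less accurate than the filtering prior. In Theorem \ref{thm:weight} with $L=1$ and $r=1$, we have $|\bar{e}_{s}|\ge b^{-T}/2$, while $|e_{s|s}|\le2$ for all $s\ge T$. In all three counterexamples, the newest measurement tells against the current trajectory, and a neighboring wrong trajectory is closer to the prior than the true one is. A lag cures this by letting the dynamics contract the error between two such moves. The factor 2 in \eqref{eq:lagcond} is the largest factor by which one move can increase the error in the absence of disturbances.

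For the time-invariant systems in Theorems \ref{thm:sharp} and \ref{thm:weight}, the offending prior $\bar{x}_{0}$ depends on $T$ and may be large. Time enters these examples only through $r^{t}$, which can be viewed as a known input $u_{t}$. Replacing it by $u_{0}r^{t}$, and $\bar{x}_{0}$ by $u_{0}\bar{x}_{0}$, multiplies all estimates by $u_{0}>0$. For systems with known inputs, failure thus occurs from arbitrarily small initial errors.

Several cases are not settled here. We assumed exponential i-IOSS with linear gains, and omitted the constraint sets of \cite{hu2017}. Theorem \ref{thm:lag} is unchanged under closed constraints that the true trajectory satisfies, but Theorem \ref{thm:main} would need recoveries that respect them. The lag condition is shown to be sharp only for $c=1$, and the boundary case $2b^{L}=1$ is left open. The horizon $T_{0}$ has not been optimized.

\section{Conclusion}\label{sec:concl}

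This paper gave conditions for robust stability of MHE with a smoothed prior, together with matching counterexamples. For a system that is only detectable, the prior must come from a sufficiently old solution, and a longer horizon cannot replace this lag. For a Lipschitz system that is also stabilizable, the latest solution can be used if the horizon is long, the cost is least-squares and the prior weight is at least of order $b^{2T}$. Extending the latter result to constrained and to non-exponentially detectable systems remains for future work.

\section*{Appendix: Detectability of trajectories with jumps}

\begin{lem}\label{lem:jumps}
Let the system be exp-i-IOSS and satisfy part a) of Assumption \ref{as:stab}. Let $(\bs{x},\bs{w})$ be the true trajectory. Suppose that $\zeta_{j},p_{j},\omega_{j}$, $j\in\I_{i:n}$, satisfy $\zeta_{j+1}=f_{j}(\zeta_{j}+p_{j},\omega_{j})$ for $j<n$, and define $g_{j}\ge0$ by
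\[
g_{j}^{2}=|p_{j}|^{2}+|\omega_{j}-w_{j}|^{2}+|h_{j}(\zeta_{j}+p_{j})-h_{j}(x_{j})|^{2}.
\]
Then, with $C$ depending only on $(c,b,\gamma,c_{0})$,
\[
\sum_{j=i}^{n}|\zeta_{j}-x_{j}|^{2}\le C\Big(|\zeta_{i}-x_{i}|^{2}+\sum_{j=i}^{n}g_{j}^{2}\Big).
\]
\end{lem}
\begin{IEEEproof}
Fix an integer $N\ge1$ with $cb^{N}\le1/2$. Let $i\le l\le l'\le\min\{l+N,n\}$, and let $\bs{\chi}$ be the trajectory on $\I_{l:l'}$ that starts at $\zeta_{l}$ and is driven by $\bs{\omega}$. Since $l'-l\le N$, Lipschitz continuity gives, for $j\in\I_{l:l'}$,
\[
|\chi_{j}-\zeta_{j}|\le C\sum_{\tau=l}^{j-1}|p_{\tau}|,\quad|h_{j}(\chi_{j})-h_{j}(x_{j})|\le C\sum_{\tau=l}^{j}g_{\tau}.
\]
Applying \eqref{eq:ioss} to $\bs{\chi}$ and $\bs{x}$ yields
\begin{equation}
|\zeta_{l'}-x_{l'}|\le cb^{l'-l}|\zeta_{l}-x_{l}|+C\sum_{j=l}^{l'}g_{j}.\label{eq:block}
\end{equation}
In particular, if $l+N\le n$, then
\[
|\zeta_{l+N}-x_{l+N}|^{2}\le\tfrac{1}{2}|\zeta_{l}-x_{l}|^{2}+C\sum_{j=l}^{l+N}g_{j}^{2}.
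\]
Summing this over $l=i,i+N,\dots$ proves the claimed bound for the sum over the indices in $(i+N\I_{\ge0})\cap\I_{i:n}$. Every other index follows one of these by fewer than $N$ steps, and its term is bounded by \eqref{eq:block}.
\end{IEEEproof}

\end{document}
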